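\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\CC{\mathbb C}\def\RR{\mathbb R}\def\NN{\mathbb N}\def\ZZ{\mathbb Z}\def\FF{\mathbb F}
\def\calS{\mathcal S}\def\calJ{\mathcal J}\def\calT{\mathcal T}

\title{Lower bounds for admissibility tests of retarded diagonal systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate how far criteria for infinite-time admissibility of the diagonal system $\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t)$, with scalar input, can be improved when $A_1$ is large or unbounded. For $\tau=1$, fixed $q,g\in\NN$ and all large $R$, we construct a stable system with at most $R$ components and $\|A\|,\|A_1\|\le R$ on which any $R^q$ tests misjudge the squared admissibility constant by a factor of at least $R^{\varepsilon_0/(qg)}$, where $\varepsilon_0>0$ is absolute. The tests may be linear like those of Carleson and Weiss, dual like those of Kerman and Sawyer, or superadditive of degree $g$ like the Schatten norms. For fixed $q$ the order $1/g$ of the exponent is optimal. The obstruction occurs for the heat equation in a cube with a suitable complex diagonal delay term of the same order as the Laplacian. We also find the exact loss in the resolvent condition. If all components are stable and the eigenvalues of $A$ satisfy $\sup_k\re\lambda_k<1/\tau$, that condition implies admissibility of $(I+\tau|A_1|)^{-1/4}B$, and the exponent $1/4$ is sharp.
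\end{abstract}

\noindent{\bf 2020 Subject Classification:} 34K30, 34K35, 93C23, 30H10, 47B10

\section{Introduction}

A delay in the state gives each mode of a diagonal control system infinitely many characteristic roots. One would still like to read admissibility from the coefficients, as is possible without delay. We study this question for
\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\dot z(t)=Az(t)+A_1z(t-\tau)+Bu(t),& t>0,\\
z(t)=0,& -\tau\le t\le0,
\end{array}\right.
\end{equation}
where the state space is $\ell^2$, the operators $A$ and $A_1$ are diagonal with eigenvalues $(\lambda_k)$ and $(\gamma_k)$, the operator $B$ is given by a sequence $(b_k)$, and $u\in L^2(0,\infty;\CC)$. Infinite-time admissibility means that $\sup_t\|z(t)\|^2\le K\|u\|^2$ for some $K<\infty$.

For $A_1=0$, admissibility is equivalent to a Carleson box condition \cite{HR,We}. For scalar inputs and contraction semigroups it is equivalent to the resolvent condition of Weiss \cite{JP}. That condition is insufficient for general semigroups \cite{JZ}, and so are some of its weighted versions \cite{Wy}. These counterexamples defeat a particular test. In function theory, the failure of a box condition \cite{St} has often been repaired by a dual condition on the same boxes \cite{KS,ARS}.

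For retarded systems, a resolvent criterion for finite-time admissibility was given in \cite{ZP} under a quasi-contractivity hypothesis. The closest work to ours is that of Kapica, Partington and Zawiski \cite{KPZ}, which extends \cite{PZ}. For bounded $A_1$ and stable components with $\re\lambda_k<1/\tau$, they prove that $B$ is infinite-time admissible if
\begin{equation}\label{eq:l1}
\sum_k|b_k|^2J_k<\infty,\qquad
J_k=\frac1{2\pi}\int_\RR\frac{d\omega}{|i\omega-\lambda_k-\gamma_ke^{-i\omega\tau}|^2},
\end{equation}
and they evaluate $J_k$ in closed form. The estimate behind \eqref{eq:l1} does not depend on the size of $A_1$. One might therefore hope to sharpen it to a two-sided estimate of Carleson type, valid throughout their stability regions.

Our main result, Theorem~\ref{thm:main}, shows that this is impossible. It gives finite systems with $\tau=1$, real $\lambda_k$, complex $\gamma_k$ and $|\gamma_k|<-\lambda_k\le R$ on which every criterion made of polynomially many tests loses a power of $R$. The admitted tests are defined in Subsection~\ref{ss:tests}. They include box conditions, the resolvent condition, dual conditions and Schatten norm conditions, the first of which is \eqref{eq:l1}. Theorem~\ref{thm:cube} transfers the obstruction to a single heat equation whose delay acts in the leading term, a type of equation studied in \cite{DKS}.

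For the resolvent condition we determine the loss exactly. If the components are stable and $\sup_k\re\lambda_k<1/\tau$, it implies admissibility of $(I+\tau|A_1|)^{-1/4}B$ (Theorem~\ref{thm:quarter}). No essentially larger weight is possible (Proposition~\ref{prop:rod}). In particular, under these hypotheses the resolvent condition characterises admissibility for each bounded $A_1$. Our lower bounds thus concern large and unbounded delay operators.

The construction uses components with $|\gamma_k|$ close to $|\lambda_k|$. Such a component has many roots near the imaginary axis, almost in arithmetic progression, as is familiar for equations with a large delay \cite{LWY}. We view each progression as a line and show that the Gram matrix of the system counts intersections of lines. We then hide a family with many intersections inside a grid of the kind used by Elekes \cite{El}. Two further ideas are borrowed: the union bound over tests comes from lower bounds for polyhedral approximation (see \cite{Er}), and the trace-exponential argument comes from matrix Chernoff bounds (see \cite{WX}).

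Section~\ref{sec:2} fixes the setting and defines the tests. Section~\ref{sec:3} proves the lower bound, and Section~\ref{sec:4} treats the resolvent condition. Section~\ref{sec:5} contains the examples. One asymptotic computation is deferred to the Appendix.

\section{Preliminaries}\label{sec:2}

The letter $C$ denotes positive constants, which are absolute unless stated otherwise. We write $v\otimes v$ for the operator $u\mapsto\langle u,v\rangle v$. Statement numbers in \cite{KPZ} refer to the arXiv version.

\subsection{The diagonal setting}

Put $\Delta_k(s)=s-\lambda_k-\gamma_ke^{-s\tau}$. The $k$-th component is \emph{stable} if all zeros of $\Delta_k$ have negative real part. This holds, for instance, when $|\gamma_k|<-\re\lambda_k$. All components are assumed stable from now on. For $\re\lambda_k<1/\tau$, stability is equivalent to the hypothesis $\gamma_ke^{-i\tau\im\lambda_k}\in\Lambda_{\tau,\re\lambda_k}$ of \cite{KPZ}; see \cite{KZ} and \cite[Proposition 18]{KPZ}. From the explicit description of these regions we use only that they force
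\begin{equation}\label{eq:region}
|\gamma_k|^2\le(\re\lambda_k)^2+\pi^2/\tau^2 .
\end{equation}

Let $h_k\in L^2(0,\infty)$ have Laplace transform $1/\Delta_k$. Then $J_k=\|h_k\|^2$, and \eqref{eq:sys} is solved by $z_k=b_kh_k*u$. With $\mu_k=|b_k|^2$, the best constant $K$ is
\[
K(\mu):=\sup_{\|u\|=1}\sum_k\mu_k|\langle u,h_k\rangle|^2=\|S_\mu\|,\qquad S_\mu:=\sum_k\mu_k\,h_k\otimes h_k .
\]
We call $B$ \emph{admissible} if $K(\mu)<\infty$. This makes sense for unbounded $A_1$ as well. The best constant for the extended state $(z(t),z_t)$ of \cite{KPZ} lies between $K(\mu)$ and $(1+\tau)K(\mu)$, so the two notions agree. Testing with exponentials gives
\[
W(\mu):=\sup_{\re s>0}\,2\re s\sum_k\frac{\mu_k}{|\Delta_k(s)|^2}\le K(\mu).
\]
The \emph{resolvent condition} is $W(\mu)<\infty$.

Rescaling time replaces $(\lambda_k,\gamma_k,\tau)$ by $(\tau\lambda_k,\tau\gamma_k,1)$ and changes $K$ and $W$ by the same factor. All proofs are therefore given for $\tau=1$.

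\subsection{Tests for admissibility}\label{ss:tests}

\begin{defn}\label{def:test}
Let $g\in\NN$. A \emph{functional of degree $g$} is a map $T$ from nonnegative sequences to $[0,\infty]$ such that
\[
T(a\mu)=aT(\mu)\quad(a>0),\qquad T(\mu+\mu')^g\ge T(\mu)^g+T(\mu')^g .
\]
It is a \emph{test of degree $g$} if also $T\le K$. A \emph{linear test} is a test of the form $\sum_k a_k\mu_k$ with $a_k\ge0$. The \emph{dual test} given by a finitely supported complex sequence $x$ is
\[
T_x(\mu):=\Big\|\sum_k\mu_kx_kh_k\Big\|^2\Big/\sum_k\mu_k|x_k|^2\qquad(0/0:=0).
\]
\end{defn}

Dual tests satisfy $T_x\le K$. When $x$ is the indicator of a box, they are the conditions of Kerman--Sawyer type. Every fixed input $u$ of norm one gives a linear test.

A functional of degree $g$ is monotone, and it is also of every larger degree. Examples are the $g$-th roots of homogeneous polynomials of degree $g$ with nonnegative coefficients. Another example is the Schatten norm $(\tr S_\mu^g)^{1/g}$, because $\tr(X+Y)^g\ge\tr X^g+\tr Y^g$ for positive operators \cite{Mc}. For $g=1$ this norm is the sum in \eqref{eq:l1}.

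\begin{defn}\label{def:growth}
A family $\calT$ of functionals or tests has \emph{polynomial growth} if there are $q\in\NN$ and $C_\calT<\infty$ with the following property. For every $n\ge2$, some subfamily $\calT_n$ with at most $n^q$ members satisfies
\[
\sup_{T\in\calT}T(\mu)\le C_\calT\max_{T\in\calT_n}T(\mu)
\]
for all $\mu$ supported in $\{1,\dots,n\}$.
\end{defn}

Carleson's condition for $n$ points of a half-plane amounts to at most $n^3$ linear inequalities. Testing with the inputs $h_1,\dots,h_n$ gives $n$ inequalities.

The resolvent condition is also of polynomial size on the systems we construct. Suppose that $\tau=1$ and $|\gamma_k|+1/R\le-\lambda_k\le R$, with $R\ge1$. Then $|\Delta_k|\ge1/R$ and $|\Delta_k'|\le2R$ for $\re s\ge0$. Hence the points $|s|\le4R$ in the definition of $W$ can be replaced by a grid of mesh $R^{-2}/10$, at the cost of an absolute factor. The points $|s|>4R$ are controlled by $s=R$. So $O(R^6)$ linear tests determine $W$ up to an absolute factor.

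\section{The lower bound for retarded diagonal systems}\label{sec:3}

\subsection{Single components and their inner products}

We drop the index $k$, take $\tau=1$, and write $\lambda=-\alpha+i\beta$ and $f(\omega)=1/\Delta(i\omega)$. We shall use the elementary inequality
\begin{equation}\label{eq:elem}
|1-re^{i\phi}|\ge C^{-1}\big(1-r+\dist(\phi,2\pi\ZZ)\big),\qquad0\le r\le1 .
\end{equation}

\begin{lem}\label{lem:far}
Let the component be stable with $\alpha>-1$. If $I$ is an interval of length at most $2\pi$ at distance $\xi_0\ge2\pi$ from $\beta$, then $\int_I|f|^2\le C\xi_0^{-2}$.
\end{lem}

\begin{proof}
With $\xi=\omega-\beta$ we have $\Delta(i\omega)=(\alpha+i\xi)(1-re^{i\phi})$, where
\[
r=\frac{|\gamma|}{|\alpha+i\xi|},\qquad\phi=\arg\gamma-\omega-\arg(\alpha+i\xi).
\]
On $I$ we have $\frac12\le-\phi'\le\frac32$. By \eqref{eq:region}, $1-r^2\ge\frac34\xi^2/(\alpha^2+\xi^2)$, so $1-r\ge\frac38\kappa$ with $\kappa=\xi_0^2/(\alpha^2+\xi_0^2)$. Now \eqref{eq:elem} gives $\int_I|f|^2\le C(\alpha^2+\xi_0^2)^{-1}\kappa^{-1}=C\xi_0^{-2}$.
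\end{proof}

Next we attach a component to each line $j\mapsto c+jm$. Let $1\le p\le Q$ be integers, and put
\[
L=8Q^{10},\qquad\alpha_0=8Q^{80}+3,\qquad w_j=\frac p{p+j^2}\quad(j\in\ZZ).
\]
For integers $0\le m,c<Q$, let $h_{m,c}$ correspond to the coefficients
\begin{equation}\label{eq:comp}
\lambda=-\alpha,\qquad\alpha=\alpha_0+Lm,\qquad\gamma=\alpha e^\zeta,\qquad\zeta=\frac{-2\pi^2p+2\pi iLc}{\alpha_0^2}.
\end{equation}
For large $Q$ these satisfy
\begin{equation}\label{eq:size}
Q^{80}\le\alpha\le Q^{81},\qquad\alpha\equiv3\pmod 8,\qquad|\gamma|\le\alpha-1/\alpha,\qquad|\gamma-\alpha|\le1/Q .
\end{equation}

\begin{lem}\label{lem:gram}
For large $Q$, uniformly in $p,m,c,m',c'$,
\[
4\pi^2p\,\langle h_{m,c},h_{m',c'}\rangle=\sum_{j\in\ZZ:\ c+jm=c'+jm'}w_j+O(Q^{-4}).
\]
\end{lem}

The proof is given in the Appendix.

\subsection{An incidence model}

Fix $t\in\NN$ and put $r=t+2$ and $d=4t+8$. Let $p\ge\max(d,17)$ be prime, and set
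\[
Q=p^{4d},\qquad M=p^{3t+4},\qquad D=p^{d-r}=p^2M .
\]
A \emph{line} is a pair $\ell=(m,c)$ with \emph{slope} $m\in\{0,\dots,p-1\}^d$ and $c\in\{0,\dots,p^3-1\}^d$. There are $Q$ lines. The \emph{columns} are the elements of $\calJ=\{j\in\ZZ:|j|<p/2\}$. The line $\ell$ passes through the $p$ \emph{points} $(j,c+jm)\in\calJ\times\ZZ^d$. A \emph{class} is a residue class of $\ZZ^d$ modulo $p$. Since $p$ is prime, we have the following fact.
\begin{itemize}
\item[$(*)$] A line through a given point is determined by its slope. It is also determined by the class through which it passes in any one other column.
\end{itemize}

Let $\iota(y)=\sum_{i=1}^dy_ip^{4(i-1)}$, and define
\[
e_\ell=\sum_{j\in\calJ}\sqrt{w_j}\,\delta_{(j,c+jm)},\qquad
e'_\ell=\sum_{j\in\ZZ\setminus\calJ}\sqrt{w_j}\,\delta_{(j,\iota(c+jm))},\qquad v_\ell=e_\ell\oplus e_\ell' .
\]
These vectors lie in $\ell^2(\calJ\times\ZZ^d)\oplus\ell^2((\ZZ\setminus\calJ)\times\ZZ)$. If $\iota(y)=0$ and all $|y_i|<p^4$, then $y=0$. Consequently, for $\ell=(m,c)$ and $\ell'=(m',c')$,
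\begin{equation}\label{eq:model}
\langle v_\ell,v_{\ell'}\rangle=\sum_{j\in\ZZ:\ \iota(c)+j\iota(m)=\iota(c')+j\iota(m')}w_j .
\end{equation}
Summing the weights gives
\[
\tfrac12\sqrt p\le\|e_\ell\|^2\le\|v_\ell\|^2\le4\sqrt p\le p,\qquad\|e_\ell'\|^2\le4 .
\]
Distinct lines of the same slope give disjointly supported vectors. Hence, for any set of lines with at most $N$ slopes,
\begin{equation}\label{eq:slopes}
\Big\|\sum v_\ell\otimes v_\ell\Big\|\le4N\sqrt p\le Np,\qquad\Big\|\sum e'_\ell\otimes e'_\ell\Big\|\le4N .
\end{equation}
The first bound holds for the $e_\ell$ too. We write $S^0_\mu=\sum_\ell\mu_\ell\,v_\ell\otimes v_\ell$.

Let $H:\FF_p^{d+1}\to\FF_p^r$ be a uniformly random linear map. Reducing integer vectors modulo $p$, define
\[
\calS=\{(m,c):H(m,0)=H(c,1)=0\},\qquad\mu^H_\ell=D^{-1}1_\calS(\ell)+p^{-d-1}.
\]
Call $H$ \emph{regular} if it maps $\FF_p^d\times\{0\}$ onto $\FF_p^r$. This fails with probability at most $p^{r-d}<\frac12$. For regular $H$, the set $\calS$ has $D$ slopes, each with $p^{3d-r}$ lines. By \eqref{eq:slopes}, the constant term $p^{-d-1}$ contributes an operator of norm at most $1$ to $S^0_{\mu^H}$. This term is included to deceive the dual tests.

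\begin{lem}\label{lem:norm}
If $H$ is regular, then $\sqrt p/15\le\|S^0_{\mu^H}\|\le5\sqrt p$.
\end{lem}

\begin{proof}
The upper bound follows from \eqref{eq:slopes}. For the lower bound, let $Y$ be the set of integer vectors $y\in[-p^2,p^3+p^2)^d$ with $H(y,1)=0$. Then
\[
|Y|=p^{3d-r}(1+2/p)^d\le e^2p^{3d-r}.
\]
Put $u=\sum_{j\in\calJ,\,y\in Y}\sqrt{w_j}\,\delta_{(j,y)}$ and $\Sigma=\sum_{j\in\calJ}w_j\ge\frac12\sqrt p$. All points of a line $\ell\in\calS$ lie in $\calJ\times Y$, so $\langle u,v_\ell\rangle=\Sigma$. Also $\|u\|^2=\Sigma|Y|$. Thus
\[
\langle S^0_{\mu^H}u,u\rangle\ge p^{3d-r}\Sigma^2\ge e^{-2}\Sigma\|u\|^2 .\qedhere
\]
\end{proof}

We now show that a test chosen before $H$ almost never detects this large norm.

\begin{lem}\label{lem:sample}
Let $\nu$ be a measure of mass at most $1$ on a finite set, to each element of which $k$ vectors of $\FF_p^{d+1}$ are attached. Let $\eta>0$. Suppose that, for every subspace $Z$ of dimension at most $k(t-1)$, the elements whose vectors are linearly dependent modulo $Z$ have measure at most $\eta$. Let $F_H$ be the set of elements whose vectors all lie in $\ker H$. Then
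\[
\Pr\big(\nu(F_H)>2\eta\big)\le(p^{-kr}/\eta)^t .
\]
\end{lem}

\begin{proof}
Call a $t$-tuple of elements independent if its $kt$ vectors are linearly independent. If $\nu(F_H)>2\eta$, choosing the elements one at a time shows that the independent tuples in $F_H^t$ have $\nu^{\otimes t}$-measure at least $\eta^t$. A fixed independent tuple lies in $F_H^t$ with probability $p^{-krt}$. Markov's inequality completes the proof.
\end{proof}

\begin{prop}\label{prop:fixed}
Fix a positive operator $X$ of trace $1$ on the model space, and a complex sequence $(x_\ell)$. For each of the following inequalities, the probability that $H$ is regular and violates it is at most $p^{-t^2}$:
\begin{enumerate}[(i)]
\item $\tr(XS^0_{\mu^H})\le25$;
\item $\big\|\sum_\ell\mu^H_\ell x_\ell v_\ell\big\|^2\le C\sum_\ell\mu^H_\ell|x_\ell|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
1. Call a set $E$ of points \emph{thin} if in each column it consists of at most $M$ classes. Let $\Pi_E$ be the coordinate projection onto $E$. For regular $H$ and thin $E$,
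\begin{equation}\label{eq:thin}
\Big\|\sum_{\ell\in\calS}\Pi_Ee_\ell\otimes\Pi_Ee_\ell\Big\|\le D+pM\le2D .
\end{equation}
Indeed, the matrix of this operator is symmetric and nonnegative. Its entry at two points of $E$ is at most the number of lines of $\calS$ through both. By $(*)$, a diagonal entry is at most $D$, and the other entries of a row sum to at most $(p-1)M$.

2. We prove (i). For a class $\bar y$, let $\nu(\bar y)$ be the sum of the diagonal entries of $X$ at all points $(j,y)$ with $j\in\calJ$ and $y\in\bar y$. Call $\bar y$ heavy if $\nu(\bar y)>1/M$, and light otherwise. The points in heavy classes form a thin set $E$. Let $F$ be the set of the remaining points.

Apply Lemma~\ref{lem:sample} to the light classes, with $k=1$ and attached vector $(\bar y,1)$. Since $p^{t-1}/M\le1/p$, we may take $\eta=1/p$. Outside an event of probability $p^{(1-r)t}\le p^{-t^2}$, the light classes with $H(\bar y,1)=0$ have mass at most $2/p$.

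By Cauchy--Schwarz, $\langle X\Pi_Fe_\ell,\Pi_Fe_\ell\rangle$ is at most $p$ times the sum of the diagonal entries of $X$ at the points of $\ell$ in $F$. A point $(j,y)$ lies on at most $D$ lines of $\calS$, and on none unless $H(y,1)=0$. Therefore
\[
D^{-1}\sum_{\ell\in\calS}\langle X\Pi_Fe_\ell,\Pi_Fe_\ell\rangle\le2 .
\]
Splitting $v_\ell=\Pi_Ee_\ell+\Pi_Fe_\ell+e_\ell'$ and using \eqref{eq:slopes} and \eqref{eq:thin}, we obtain
\[
\tr(XS^0_{\mu^H})\le1+3(2+2+4)=25 .
\]

3. For (ii), normalise $x$ so that $\nu(\ell)=|x_\ell|^2$ is a probability measure. Call a slope heavy if its lines have mass greater than $1/M$. Call a class heavy in column $j$ if the lines passing through it in that column have mass greater than $1/M$. The points in these classes form a thin set $E$, with complement $F$. A line is heavy if it has a heavy slope or meets $E$, and is light otherwise.

Attach the vectors $(m,0)$ and $(c,1)$ to each light line. They are dependent modulo $Z$ only if $(m,0)\in Z$ or $(c+jm,1)\in Z$ for some $j\in\calJ$. For $\dim Z\le2t-2$, such light lines have mass at most
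\[
(p+1)p^{2t-2}/M\le p^{-r-2}.
\]
Apply Lemma~\ref{lem:sample} with $k=2$ and $\eta=p^{-r-2}$. Outside an event of probability $p^{(2-r)t}=p^{-t^2}$, the light lines in $\calS$ have mass at most $2p^{-r-2}$.

4. Light lines do not meet $E$, so
\[
\sum_{\ell\in\calS}x_\ell v_\ell=\sum_{\ell\in\calS}x_\ell e'_\ell+\Pi_E\sum_{\ell\in\calS}x_\ell e_\ell
+\Pi_F\sum_{\ell\in\calS\text{ heavy}}x_\ell e_\ell+\sum_{\ell\in\calS\text{ light}}x_\ell e_\ell .
\]
By \eqref{eq:slopes} and \eqref{eq:thin}, the first two terms have squared norms at most $4D\nu(\calS)$ and $2D\nu(\calS)$. By $(*)$, a point of $F$ lies on at most $M+(p-1)M=pM$ heavy lines. Each line has $p$ points, so Cauchy--Schwarz bounds the squared norm of the third term by $p^2M\nu(\calS)=D\nu(\calS)$. By \eqref{eq:slopes}, the squared norm of the last term is at most $Dp\cdot2p^{-r-2}=2D^2p^{-d-1}$.

Finally, \eqref{eq:slopes} gives $\|p^{-d-1}\sum_\ell x_\ell v_\ell\|^2\le p^{-d-1}$. The left side of (ii) is thus at most
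\[
C\big(D^{-1}\nu(\calS)+p^{-d-1}\big)=C\sum_\ell\mu^H_\ell|x_\ell|^2 .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:degree}
Let $T$ be a functional of degree $g$ with $T(\mu)\le\|S^0_\mu\|$ for all $\mu$. Put $\kappa=\lceil5\sqrt p\,\rceil$ and $\Theta=2\kappa^{1-1/g}(\log Q+50)$. The probability that $H$ is regular and $T(\mu^H)>\Theta$ is at most $p^{-t^2}$.
\end{prop}

\begin{proof}
Suppose not, and let $\mathcal H$ be this event. By Proposition~\ref{prop:fixed}(i), for every positive $X$ of trace $1$ there is $H\in\mathcal H$ with $\tr(XS^0_{\mu^H})\le25$.

Work on the span of the $v_\ell$, which has dimension at most $Q$. Put $Y_0=0$. Given $Y_{i-1}$, choose $H_i\in\mathcal H$ as above for $X=e^{Y_{i-1}/\kappa}/\tr e^{Y_{i-1}/\kappa}$, and put $Y_i=Y_{i-1}+S^0_{\mu^{H_i}}$. We use the Golden--Thompson inequality $\tr e^{U+V}\le\tr(e^Ue^V)$ for Hermitian matrices \cite[Chapter IX]{Bh}. Together with Lemma~\ref{lem:norm} and the bound $e^a\le1+2a$ on $[0,1]$, it gives
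\[
\tr e^{Y_i/\kappa}\le(1+50/\kappa)\tr e^{Y_{i-1}/\kappa}.
\]
Hence $\|Y_\kappa\|\le\kappa(\log Q+50)$. On the other hand,
\[
\|Y_\kappa\|\ge T\Big(\sum_{i=1}^\kappa\mu^{H_i}\Big)\ge\kappa^{1/g}\Theta=2\kappa(\log Q+50),
\]
a contradiction.
\end{proof}

\subsection{The whole system}

\begin{thm}\label{thm:main}
Let $\tau=1$, $q,g\in\NN$ and $\theta=10^{-7}/(qg)$. For every $R\ge R_0(q,g)$ there is a system \eqref{eq:sys} with at most $R$ components, with $\lambda_k\in\RR$, $\gamma_k\in\CC$ and
\[
|\gamma_k|+1/R\le-\lambda_k\le R,
\]
for which the following statements hold whenever $N\le R^q$.
\begin{enumerate}[(i)]
\item If each of $T_1,\dots,T_N$ is a dual test or a test of degree $g$, then there is $\mu\ne0$ with
\[
K(\mu)\ge R^\theta\max_iT_i(\mu).
\]
\item If $T_1,\dots,T_N$ are functionals of degree $g$ and $K\le\max_iT_i$, then
\[
\sup_{\mu\ne0}\frac{\max_iT_i(\mu)}{K(\mu)}\ge R^\theta .
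\]
\end{enumerate}
\end{thm}

\begin{proof}
1. Take $t=2000q$ and a prime $p$ with $\frac12R^{1/(1300t)}\le p\le R^{1/(1300t)}$. For large $R$,
\[
Q^{81}=p^{1296t+2592}\le R,\qquad R^q\le(2p)^{0.65t^2}\le\tfrac12p^{t^2}.
\]
To each line $\ell=(m,c)$ assign the component \eqref{eq:comp} with parameters $\iota(m),\iota(c)\in[0,Q)$. The bounds on the coefficients follow from \eqref{eq:size}.

2. Multiply all the functions $h_\ell$ by $2\pi\sqrt p$, and all the tests by $4\pi^2p$. This does not affect the claims. By Lemma~\ref{lem:gram} and \eqref{eq:model}, the Gram matrices of $(h_\ell)$ and $(v_\ell)$ now differ by a matrix of norm $O(Q^{-3})$, which is at most $\frac12$ for large $R$. Since $\|v_\ell\|\ge1$,
\[
\big|K(\mu)-\|S^0_\mu\|\big|\le\tfrac12\max_\ell\mu_\ell\le\tfrac12\|S^0_\mu\|\qquad\text{for all }\mu .
\]
In the same way, $T_x(\mu^H)$ differs by at most $1$ from the corresponding quotient for the $v_\ell$.

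3. Apply Proposition~\ref{prop:fixed}(ii) to each dual test, and Proposition~\ref{prop:degree} to $\frac23T_i$ for each remaining test. The exceptional events have total probability at most $\frac12$, and $H$ is regular with probability greater than $\frac12$. So some regular $H$ satisfies
\[
\max_iT_i(\mu^H)\le Cp^{\frac12-\frac1{2g}}\log Q,\qquad K(\mu^H)\ge\sqrt p/30,
\]
where the second inequality uses Lemma~\ref{lem:norm}. Since $\log Q=4d\log p$, for large $R$ the ratio of these bounds is at least
\[
(2p)^{1/(3g)}\ge R^{1/(3900tg)}\ge R^\theta .
\]
This proves (i).

4. Let $\sigma$ be the supremum in (ii). We may assume it finite. Then the $T_i/\sigma$ are tests of degree $g$, and (i) gives $\mu\ne0$ with
\[
K(\mu)\ge R^\theta\max_iT_i(\mu)/\sigma\ge R^\theta K(\mu)/\sigma .
\]
Hence $\sigma\ge R^\theta$.
\end{proof}

\begin{rem}
On any system with at most $R$ components,
\[
K(\mu)\le(\tr S_\mu^g)^{1/g}\le R^{1/g}K(\mu).
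\]
Thus, for fixed $q$, the Schatten norm conditions, which begin with \eqref{eq:l1}, are optimal among criteria of their degree up to a constant factor in the exponent. We do not know the optimal dependence on $q$, nor whether the $\gamma_k$ can be taken real. The theorem does not exclude criteria that range over all subsets of the components, or that use auxiliary weights depending on $B$.
\end{rem}

\section{The resolvent condition}\label{sec:4}

In this section constants may depend on a number $\delta\in(0,1]$ such that $\tau\re\lambda_k\le1-\delta$ for all $k$. No bound on $A_1$ is assumed. For $U\in L^2(\RR)$ and $y>0$, put
\[
\mathsf PU(x,y)=\int_\RR\frac{yU(\omega)\,d\omega}{(\omega-x)^2+y^2},\qquad
\mathsf CU(x,y)=\int_\RR\frac{U(\omega)\,d\omega}{i(\omega-x)+y}.
\]
We use Carleson's theorem \cite[Chapters I and II]{Ga} in the following form. If a positive measure $\nu$ satisfies $\nu(I\times(0,|I|])\le C_\nu|I|$ for all intervals $I$, then
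\[
\int\big(|\mathsf PU|^2+|\mathsf CU|^2\big)\,d\nu\le CC_\nu\|U\|^2 .
\]
We call $C_\nu$ a Carleson constant of $\nu$.

As before, take $\tau=1$, $\lambda_k=-\alpha_k+i\beta_k$ and $f_k(\omega)=1/\Delta_k(i\omega)$. Put $\rho_k=1+|\alpha_k|$ and $W=W(\mu)$. By \eqref{eq:region}, $|\gamma_k|\le\pi\rho_k$, so
\begin{equation}\label{eq:der}
|\Delta_k'(s)|\le10\rho_k,\qquad|\Delta_k''(s)|\le9\rho_k\qquad(\re s\ge-1).
\end{equation}

\begin{lem}\label{lem:local}
Let $\eta=10^{-5}\delta^2$. For every interval $I$ of length $\eta$,
\[
\sum_k\mu_k\Big|\int_If_kU\Big|^2\le CW\int_I|U|^2 .
\]
\end{lem}

\begin{proof}
Let $s_0$ be the midpoint of $iI$. Fix a component and drop its index.

1. Suppose that $|\Delta(s_0)|\ge20\eta\rho$. By \eqref{eq:der}, $|\Delta|\ge\frac12|\Delta(s_0)|$ on $iI$, and $|\Delta(1+s_0)|\le C|\Delta(s_0)|$. Hence $|f|\le C/|\Delta(1+s_0)|$ on $I$.

2. Suppose instead that $|\Delta(s_0)|<20\eta\rho$. The identity $\Delta(s)+\Delta'(s)=s-\lambda+1$ gives
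\[
|\Delta(s_0)|+|\Delta'(s_0)|\ge1+\alpha\ge\delta\rho/2,
\]
so $|\Delta'(s_0)|\ge\delta\rho/3$. On the circle $|s-s_0|=\delta/100$,
\[
|\Delta(s)-\Delta'(s_0)(s-s_0)|\le7\cdot10^{-4}\delta^2\rho<|\Delta'(s_0)(s-s_0)| .
\]
By Rouch\'e's theorem, $\Delta$ has a zero $\sigma=-y+ix$ inside this circle, and $y>0$ by stability. From \eqref{eq:der} we obtain $|\Delta'(\sigma)|\ge\delta\rho/5$ and
\[
\Big|\frac{\Delta(s)}{s-\sigma}-\Delta'(\sigma)\Big|\le5\rho|s-\sigma|\le\frac{\delta\rho}{10}\qquad(s\in iI).
\]
Since $|\Delta(1+s_0)|\le11\rho$, it follows that
\[
\Big|f(\omega)-\frac1{\Delta'(\sigma)(i(\omega-x)+y)}\Big|\le\frac C\rho\le\frac C{|\Delta(1+s_0)|}\qquad(\omega\in I).
\]

3. The terms bounded by $C/|\Delta_k(1+s_0)|$ contribute at most $CW\int_I|U|^2$, by the definition of $W$. The remaining terms contribute at most $C\int|\mathsf C(1_IU)|^2d\nu$, where $\nu=\sum\mu_k\rho_k^{-2}\delta_{(x_k,y_k)}$ is summed over the components of step 2.

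By \eqref{eq:der}, $|\Delta_k(s)|\le10\rho_k|s-\sigma_k|$ for $\re s>0$. Given an interval $I'$ with centre $x'$, take $s=|I'|+ix'$ in the definition of $W$. This gives $\nu(I'\times(0,|I'|])\le CW|I'|$, and Carleson's theorem applies.
\end{proof}

\begin{thm}\label{thm:quarter}
Let all components of \eqref{eq:sys} be stable, with $\tau\re\lambda_k\le1-\delta$ for some $\delta\in(0,1]$. Then
\[
K\Big(\big((1+\tau|\gamma_k|)^{-1/2}\mu_k\big)_k\Big)\le C_\delta W(\mu).
\]
In particular, the resolvent condition for $B$ implies that $(I+\tau|A_1|)^{-1/4}B$ is admissible. If $A_1$ is bounded, then $W\le K\le C_\delta(1+\tau\|A_1\|)^{1/2}W$.
\end{thm}

\begin{proof}
Put $N_k=(1+|\gamma_k|)^{1/2}$. By Plancherel's theorem it suffices to show that
\[
\sum_k\frac{\mu_k}{N_k}\Big|\int_\RR f_kU\Big|^2\le CW\|U\|^2\qquad(U\in L^2(\RR)).
\]

1. Partition $\RR$ into intervals of length $\eta$. Let $E_k$ be the union of those that meet $[\beta_k-10N_k,\beta_k+10N_k]$. There are at most $CN_k$ of them. Cauchy--Schwarz and Lemma~\ref{lem:local} give
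\[
\sum_k\frac{\mu_k}{N_k}\Big|\int_{E_k}f_kU\Big|^2\le C\sum_I\sum_k\mu_k\Big|\int_If_kU\Big|^2\le CW\|U\|^2 .
\]

2. Let $I$ be any interval, with centre $x$, and let $s=|I|+ix$. If $\beta_k\in I$ and $\rho_k\le|I|$, then $|\Delta_k(s)|\le C|I|$. Hence
\begin{equation}\label{eq:box}
\sum_{k:\ \beta_k\in I,\ \rho_k\le|I|}\mu_k\le CW|I| .
\end{equation}
So $\sum_k\mu_k\delta_{(\beta_k,\rho_k)}$ has Carleson constant $CW$.

3. Drop the index and put $\xi=\omega-\beta$ and $f^0=1/(i\xi+\rho)$. Then
\[
f1_{E^c}=f^0-f^01_E+(f-f^0)1_{E^c},\qquad|f-f^0|\le\frac{C\rho|f|}{|\xi|+\rho}.
\]
The term $f^0$ contributes $\mathsf CU(\beta,\rho)$. On $E$ we have $|\xi|\le C\rho$, so $|f^0|1_E\le C\rho/(\xi^2+\rho^2)$. This term therefore contributes at most $C\,\mathsf P|U|(\beta,\rho)$.

If $|\gamma|\le\alpha/2$, then $|f|\le2/|\alpha+i\xi|$, and the third term obeys the same bound as the second. All these contributions are controlled by step 2 and Carleson's theorem.

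4. It remains to treat the third term when $|\gamma|>\alpha/2$. In that case $N^2\ge\rho/2$, so $|\xi|\ge\sqrt\rho$ outside $E$. Define $V=\sum_I\|U\|_{L^2(I)}1_I$, summed over the partition, so that $\|V\|\le\|U\|$. Applying Cauchy--Schwarz and Lemma~\ref{lem:far} on each interval outside $E$, we obtain
\[
\Big|\int_{E^c}(f-f^0)U\Big|\le C\int_{|\xi|\ge\sqrt\rho}\frac{\rho\,V(\omega)}{|\xi|(|\xi|+\rho)}\,d\omega
\le C\sum_{j\ge0:\ 4^j\le\rho}\mathsf PV(\beta,2^j\sqrt\rho).
\]
For $j\ge0$ let
\[
\nu_j=\sum_{k:\ \rho_k\ge4^j}\mu_k\rho_k^{-1/2}\,\delta_{(\beta_k,2^j\sqrt{\rho_k})}.
\]
Group the components according to $4^i\le\rho_k<4^{i+1}$. Apply \eqref{eq:box} to each group, enlarging the interval if necessary. For every interval $I$ this gives
\[
\nu_j\big(I\times(0,|I|]\big)\le CW\sum_{i\ge j,\ 2^{i+j}\le|I|}2^{-i}\big(|I|+4^{i+1}\big)\le CW2^{-j}|I| .
\]
By Minkowski's inequality and Carleson's theorem, the remaining contribution is at most
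\[
C\Big(\sum_{j\ge0}\|\mathsf PV\|_{L^2(\nu_j)}\Big)^2\le CW\|U\|^2 .\qedhere
\]
\end{proof}

\section{Examples}\label{sec:5}

Both examples are heat equations with $\tau=1$ in which the delayed term has the same order as the Laplacian. We identify the state space with $\ell^2$ through the standard eigenbasis, ordered by increasing $|\lambda_k|$.

\subsection{A heat equation with no criterion of polynomial growth}

\begin{thm}\label{thm:cube}
Let $A$ be the Dirichlet Laplacian on $(0,\pi)^3$, and let $\tau=1$. There is a diagonal operator $A_1$, with complex eigenvalues satisfying $|\gamma_k|\le|\lambda_k|-|\lambda_k|^{-1}$ and $\lambda_k+\gamma_k\to0$, for which the following statements hold.
\begin{enumerate}[(i)]
\item Let $\calT$ be a family of linear and dual tests of polynomial growth. Then there are $\varepsilon>0$ and $B$, with $\sum_k|b_k/\lambda_k|^2<\infty$, such that $\sup_{T\in\calT}T(\mu)<\infty$ although $|A|^{-\varepsilon}B$ is not admissible.
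\item Let $\calT$ be a family of functionals of one degree $g$, of polynomial growth, with $K\le\sup_{T\in\calT}T$. Then there are $\varepsilon>0$ and $B$ such that $\sup_{T\in\calT}T(\mu)=\infty$ although $|A|^{\varepsilon}B$ is admissible.
\end{enumerate}
\end{thm}

\begin{proof}
1. By the theorems of Gauss and Siegel, an integer $\alpha\equiv3\pmod8$ has at least $C_\epsilon^{-1}\alpha^{1/2-\epsilon}$ representations as a sum of three squares, for every $\epsilon>0$; see \cite{Gr}. All three squares are odd, hence nonzero. So for large such $\alpha$, the number $-\alpha$ is an eigenvalue of $A$ of multiplicity at least $\alpha^{1/3}$. The systems of Theorem~\ref{thm:main} have $Q$ components and satisfy \eqref{eq:size}. For large $R$ they can therefore be placed on eigenvectors of $A$.

Choose a sequence $(q_j,g_j)$ in which every pair of positive integers occurs infinitely often. Choose $R_j\ge2^j$ increasing so quickly that the systems for $(q_j,g_j,R_j)$ occupy disjoint ranges of eigenvalues. We call these systems blocks. The $j$-th block lies among the first $n_j=\lfloor R_j^2\rfloor$ indices. On all other eigenvectors put $\gamma_k=|\lambda_k|-|\lambda_k|^{-1}$. The stated conditions on $\gamma_k$ follow from \eqref{eq:size}.

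2. For (i), add to $\calT$ the resolvent test at $s=1$. Its finiteness forces $\sum_k|b_k/\lambda_k|^2<\infty$. Let $q$ be as in Definition~\ref{def:growth}, put $\theta=10^{-7}/(2q)$, and consider the indices $j$ with $(q_j,g_j)=(2q,1)$. Theorem~\ref{thm:main}(i), applied to $\calT_{n_j}$, gives $\mu^j$ supported on the $j$-th block with
\[
K(\mu^j)=R_j^{\theta/2},\qquad\sup_{T\in\calT}T(\mu^j)\le C_\calT R_j^{-\theta/2}.
\]
Let $\mu=\sum_j\mu^j$. Every $T\in\calT$ satisfies $T(\mu)\le\sum_jT(\mu^j)$; for dual tests this follows from Cauchy--Schwarz. So $\sup_TT(\mu)<\infty$. For $\varepsilon=\theta/8$, however, the value of $K$ for $|A|^{-\varepsilon}B$ is at least $R_j^{\theta/4}$ for each of these $j$.

3. For (ii), put $\theta=10^{-7}/(2qg)$ and consider the indices $j$ with $(q_j,g_j)=(2q,g)$. Theorem~\ref{thm:main}(ii), applied to $C_\calT\calT_{n_j}$, gives $\mu^j$ supported on the $j$-th block with
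\[
K(\mu^j)=R_j^{-\theta/2},\qquad\sup_{T\in\calT}T(\mu^j)\ge R_j^{\theta/2}/(2C_\calT).
\]
For $\mu=\sum_j\mu^j$, monotonicity gives $\sup_TT(\mu)=\infty$. For $\varepsilon=\theta/8$, the value of $K$ for $|A|^\varepsilon B$ is at most $\sum_jR_j^{-\theta/4}<\infty$.
\end{proof}

\subsection{Sharpness of the exponent $1/4$}

Consider, with Dirichlet conditions on $(0,\pi)$, the equation
\begin{equation}\label{eq:rod}
w_t(x,t)=w_{xx}(x,t)-w_{xx}(x,t-1)-w(x,t-1)+b(x)u(t).
\end{equation}
Here $\lambda_k=-k^2$ and $\gamma_k=k^2-1$. The weight applied to $\mu_k$ in Theorem~\ref{thm:quarter} is therefore $1/k$.

\begin{prop}\label{prop:rod}
Let $\varphi_k\ge0$ satisfy $\sup_kk\varphi_k=\infty$. For \eqref{eq:rod} there is $\mu$ with $W(\mu)<\infty$ and $K((\varphi_k\mu_k)_k)=\infty$.
\end{prop}

\begin{proof}
Fix $k\ge2$, and put $\alpha=k^2$ and $\gamma=\alpha-1$. For $\re s=\sigma>0$,
\[
|\Delta(s)|^2\ge\big(1+\sigma+\gamma(1-e^{-\sigma})\big)^2\ge4\gamma(1+\sigma)(1-e^{-\sigma})\ge4\gamma\sigma .
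\]
So this component contributes at most $\mu_k/(2\gamma)$ to $W$. On the other hand,
\[
h(t)=\sum_{0\le j\le t}\frac{\gamma^j(t-j)^j}{j!}e^{-\alpha(t-j)}
\]
is a sum of nonnegative terms. Hence
\[
J_k\ge\sum_{j\ge0}\binom{2j}j\frac{\gamma^{2j}}{(2\alpha)^{2j+1}}=\frac1{2\sqrt{\alpha^2-\gamma^2}}\ge\frac1{3k}.
\]
Choose distinct $k_j\ge2$ with $k_j\varphi_{k_j}\ge4^j$. Put $\mu_{k_j}=2^{-j}\gamma_{k_j}$ and $\mu_k=0$ otherwise. Then $W(\mu)\le1$, while
\[
K((\varphi_k\mu_k)_k)\ge\varphi_{k_j}\mu_{k_j}J_{k_j}\ge2^j/4\qquad\text{for all }j.\qedhere
\]
\end{proof}

The same estimates give $K/W\ge\gamma/\sqrt{2\gamma+1}$ for a single component. So the order $\|A_1\|^{1/2}$ in Theorem~\ref{thm:quarter} is attained by systems with bounded $A_1$.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:gram}}

Let $f$ and $f'$ belong to the two components, so that $\langle h_{m,c},h_{m',c'}\rangle=\frac1{2\pi}\int_\RR f\overline{f'}$. Put $Z=Q^5$, $Y=Q^{17}$ and $I_j=[2\pi j-\pi,2\pi j+\pi]$. By Lemma~\ref{lem:far} and Cauchy--Schwarz, the intervals with $|j|>Z$ contribute $O(1/Z)$. Also $\sum_{|j|>Z}w_j/p=O(1/Z)$.

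Fix $|j|\le Z$. On $I_j$ we have
\[
\Delta(i\omega)=(\alpha+i\omega)(1-e^{-\psi}),\qquad\psi=i\omega+\log(1+i\omega/\alpha)-\zeta-2\pi ij,
\]
and $\re\psi>0$. Substitute
\[
\omega=\frac{2\pi j\alpha_0}{1+\alpha_0}+\frac y{\alpha_0^2},
\]
and put $F_j(y)=1/(\alpha_0\Delta(i\omega))$ for $\omega\in I_j$, with $F_j(y)=0$ otherwise. Then $\int_{I_j}f\overline{f'}\,d\omega=\int_\RR F_j\overline{F_j'}\,dy$. We compare $F_j$ with
\[
G_j(y)=\frac1{\kappa_j+i(y-y_j)},\qquad\kappa_j=2\pi^2(p+j^2),\qquad y_j=2\pi L(c+jm).
\]
Note that $y_j=O(Q^{16})$ and $\|G_j\|_{L^2}\le1$.

Suppose first that $|y|\le Y$. Then $\omega\in I_j$, $\omega=2\pi j+O(Z/\alpha_0)$, and
\begin{align*}
\log(1+i\omega/\alpha)&=\frac{i\omega}\alpha+\frac{\omega^2}{2\alpha^2}+O(Z^3\alpha_0^{-3}),\\
\frac1\alpha&=\frac1{\alpha_0}-\frac{Lm}{\alpha_0^2}+O(L^2Q^2\alpha_0^{-3}),\\
\omega\Big(1+\frac1{\alpha_0}\Big)&=2\pi j+\frac y{\alpha_0^2}+O(Y\alpha_0^{-3}).
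\end{align*}
Inserting these expansions and the value of $\zeta$ gives
\begin{equation}\label{eq:psi}
\alpha_0^2\psi=\kappa_j+i(y-y_j)+O(Q^{27}/\alpha_0).
\end{equation}
In particular $\psi=O(Y\alpha_0^{-2})$. Since $\alpha+i\omega=\alpha_0(1+O(Q^{11}/\alpha_0))$, we obtain
\[
\alpha_0\Delta(i\omega)=\kappa_j+i(y-y_j)+O(Q^{-52}).
\]
Thus $|F_j-G_j|\le CQ^{-52}|G_j|$ for $|y|\le Y$.

Now suppose that $|y|>Y$ and $\omega\in I_j$. The derivative of $\im\psi$ with respect to $\omega$ is at least $1$. By \eqref{eq:psi}, $\im\psi=O(Q^{16}\alpha_0^{-2})$ at $y=0$. Hence $|\im\psi|\ge|y|/(2\alpha_0^2)$ for large $Q$. Also $|\im\psi|\le4$ on $I_j$, so $\dist(\im\psi,2\pi\ZZ)\ge\frac12|\im\psi|$. Inequality \eqref{eq:elem} now gives $|F_j(y)|\le C/|y|$. The same bound holds for $G_j$ when $|y|>Y$.

Combining the two ranges,
\[
\frac1{2\pi}\int_{I_j}f\overline{f'}\,d\omega=\frac1{2\pi}\int_\RR G_j\overline{G_j'}\,dy+O(1/Y)=\frac1{2\kappa_j-i(y_j-y_j')}+O(1/Y).
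\]
The main term equals $w_j/(4\pi^2p)$ if $c+jm=c'+jm'$. Otherwise its modulus is at most $1/(2\pi L)$. The total error over all $j$ is therefore
\[
O(1/Z+Z/Y+Z/L)=O(Q^{-5}).
\]
Multiplying by $4\pi^2p\le4\pi^2Q$ proves the lemma.\qed

\end{document}
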